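\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algthm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{D.\arabic{applemma}}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A short pathwise analysis of adaptive input design for stable LTI systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Hjalmarsson and Gerencs\'er studied a recursive prediction error estimator with resetting whose estimates tune the input generator. Their main result states that the error is of order $n^{-1/2}$ in every moment and is asymptotically normal, with the covariance obtained when the generator is tuned to the true parameter. We give a short, self-contained proof. The setting is a stable, identifiable single-input single-output system with jointly stable filters, independent noise having bounded moments, a nonzero limiting input, and a convergent mean differential equation whose trajectory from the reset point stays inside the admissible set. The proof rests on one inequality for individual sample paths and uses no mixing theory. It needs only continuity of the generator in the parameter, except for the rate of the information matrix estimate, where a Lipschitz condition at the true parameter is used. The results on the parameter estimate therefore cover designs given by strictly feasible, uniquely solvable semidefinite programs with continuous data. An example shows that the rate stated in the original paper for the information matrix estimate can fail for such designs.
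\end{abstract}

\section{Introduction}

Experiments on an industrial plant are expensive, and the time needed to reach a given model accuracy depends on how the plant is excited. Optimal input design makes this choice systematic \cite{pronzato}. For linear time-invariant (LTI) systems, the best input spectrum can often be computed by semidefinite programming \cite{jansson}. The data of the program, however, involve the parameter $\theta^*$ that the experiment is meant to find.

Adaptive design substitutes the current estimate $\theta_n$ for $\theta^*$ and revises the input as measurements arrive. The resulting feedback raises three questions.
\begin{itemize}
\item[(i)] Does $\theta_n$ converge to $\theta^*$?
\item[(ii)] How fast does it converge?
\item[(iii)] Is any asymptotic accuracy lost because $\theta^*$ was unknown at the design stage?
\end{itemize}

Schemes of this kind were proposed in \cite{lindqvist,gh05}, and the ARX case was analyzed in \cite{ghm09}. Huang, Hjalmarsson and Gerencs\'er \cite{hhg} treated general single-input single-output (SISO) models, using a recursive prediction error method with resetting. Their Theorems 4.1 and 4.2 answer (i)--(iii), and their Theorem 5.1 applies the answers to input design. The convergence proof invokes Gerencs\'er's rate theorem for recursive estimators \cite{g92} (see also \cite{g06}), which is built on the theory of $L$-mixing processes \cite{g89}. The application also uses differentiable dependence of a semidefinite program (SDP) on its data \cite{freund}.

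Another line of work treats recursive algorithms through the Poisson equation \cite{bmp}. Fort \cite{fort} proves a central limit theorem conditionally on convergence, assuming that only finitely many truncations occur. Borkar et al.\ \cite{borkar} obtain fourth moment bounds and a central limit theorem for recursions without resetting. Neither result gives the bounds on all moments under resetting that are needed here.

The objective of this paper is to prove the main result of \cite{hhg} directly. Let $\tau_n$ be the time of the last reset up to time $n$. Under the assumptions of Sections \ref{sec-system} and \ref{sec-convergence}, we show that almost every sample path satisfies
\begin{equation}\label{key}
\tau_n+n\,|\theta_n-\theta^*|\;\le\;\mathrm{const}\cdot Z_n\qquad\text{for all } n\ge1 .
\end{equation}
The constant is deterministic. The quantity $Z_n$ is essentially the running maximum of three centered sums, and it has order $\sqrt n$ in every moment by Burkholder's inequality. Thus (\ref{key}) gives the moment bounds, almost sure convergence and finiteness of the number of resets together.

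The proof of (\ref{key}) has two steps. A compactness argument finds a single visit near the limit point, at a time comparable to $Z_n$. An induction then shows that $k|\theta_k-\theta^*|$ stays of order $Z_n$ from that time until $k=n$. We need no mixing inequalities, no estimates of reset probabilities and no contraction property of the associated differential equation. The probabilistic tools are Burkholder's inequality and the martingale central limit theorem.

Several ingredients are classical. The compactness argument is that of Kushner and Clark \cite{kc}, and sample-path analysis of truncated algorithms is developed in \cite{chen}. Weighting the error by the accumulated information matrix so that the recursion telescopes is the device of \cite[Ch.~4]{ls}; see also \cite{solo}. Our averaging step is a linear-system form of the Poisson equation method \cite{bmp}. The contribution is to measure all the errors by the one quantity $Z_n$, which lets these elementary arguments replace the rate theorem of \cite{g92}.

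Two points in \cite{hhg} need care. First, the differential equation must be formed with the input generator frozen at the running parameter; Remark \ref{rem-compare} explains how we read the hypotheses. Second, one assertion of \cite[Theorem 5.1]{hhg}, the rate for the information matrix estimate, is false under the hypotheses stated there. We prove it under a Lipschitz condition, and we prove the other assertions without that condition.

Section \ref{sec-system} describes the system and the input generator, and Section \ref{sec-pem} the estimator. The main theorems are stated in Section \ref{sec-convergence} and applied to input design in Section \ref{sec-design}. Section \ref{sec-examples} contains two examples and Section \ref{sec-conclusion} concludes. The proofs are in the appendices.

\noindent{\it Notation}: We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The relations $U\lesssim V$ and $U=O(V)$ mean that $|U|$ is at most a deterministic constant times $V$. The constant does not depend on the sample path or on any time index. We put $\tth=\theta-\theta^*$, with any subscript.

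\section{LTI system and input signal}\label{sec-system}

As in \cite{hhg}, the model is
\begin{equation}\label{model}
A(q,\theta)y_n=\frac{B(q,\theta)}{F(q,\theta)}u_n+\frac{C(q,\theta)}{D(q,\theta)}e_n .
\end{equation}
Here $A,B,C,D,F$ are polynomials in the delay $q^{-1}$ of degrees $p_a,p_b,p_c,p_d,p_f$. The constant term is $0$ for $B$ and $1$ for the others. The vector $\theta$ lists the remaining coefficients and ranges over a compact set $D_\theta$. The input is produced from a noise source $\{s_n\}$ and the current estimate $\theta_n$ by
\begin{equation}\label{generator}
z_{n+1}=A_z(\theta_n)z_n+B_z(\theta_n)s_n,\qquad u_n=C_z(\theta_n)z_n+D_z(\theta_n)s_n .
\end{equation}

\begin{assumption}\label{as-system}
The data obey (\ref{model}) with $\theta=\theta^*\in\inte D_\theta$. The functions $A(z,\theta^*)$, $C(z,\theta^*)$, $D(z,\theta^*)$ and $F(z,\theta^*)$ have no zeros in $|z|\ge1$. All signals vanish for $n<0$, and all filters start from the zero state.
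\end{assumption}

The system therefore has a realization
\begin{equation}\label{system}
\xi_{n+1}=A_\xi\xi_n+B_\xi u_n+K_\xi e_n,\qquad y_n=C_\xi\xi_n+e_n,\qquad \rho(A_\xi)<1 .
\end{equation}

\begin{assumption}\label{as-noise}
The variables $e_n,s_n$, $n\ge0$, are mutually independent and centered, with $\EE e_n^2=\sigma^2>0$ and $\EE s_n^2=1$. For every $p<\infty$, $\sup_n(\|e_n\|_p+\|s_n\|_p)<\infty$.
\end{assumption}

Put $a(z)=z^{p_a}A(z,\theta^*)$, and define the polynomials $b,c,d,f$ in the same way. The next condition is the usual one for identifiability \cite[Theorem 4.1]{ljung}.

\begin{assumption}\label{as-coprime}
None of the following groups has a common zero: $(a,b,c)$; $(b,f)$; $(c,d)$; $(f,d)$ if $p_a\ge1$; $(a,b)$ if $p_d\ge1$; $(a,c)$ if $p_f\ge1$.
\end{assumption}

Call a bounded set of square matrices {\it jointly stable} if $\limsup_{k}\sup_\Pi\rho(\Pi)^{1/k}<1$, where $\Pi$ runs over the products of $k$ members of the set.

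\begin{assumption}\label{as-joint}
The companion matrices of $C(q,\theta)$, $\theta\in D_\theta$, form a jointly stable set, and so do those of $F(q,\theta)$.
\end{assumption}

\begin{assumption}\label{as-input}
(i) The matrices $A_z,B_z,C_z,D_z$ are continuous on $D_\theta$, and the set $\{A_z(\theta):\theta\in D_\theta\}$ is jointly stable. (ii) The transfer function of the generator at $\theta^*$ is not identically zero.
\end{assumption}

We call the generator {\it Lipschitz at $\theta^*$} if its four matrices differ from their values at $\theta^*$ by $O(|\theta-\theta^*|)$.

\section{Prediction error estimation}\label{sec-pem}

For fixed $\theta$, the one-step prediction $\hat y_n$ is determined by
\[
F(q,\theta)w_n=B(q,\theta)u_n,\quad v_n=A(q,\theta)y_n-w_n,\quad C(q,\theta)(y_n-\hat y_n)=D(q,\theta)v_n .
\]
Let $x_n$ stack $y_{n-1}$, $u_{n-1}$, $w_n$, $v_n-y_n$ and $\hat y_n$, each with the predecessors that these recursions require. Then $\hat y_n=C_xx_n$ for a constant row $C_x$, and the next state is
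\[
f_n(\theta)=A_x(\theta)x_n+B_x(\theta)(y_n,u_n)^T .
\]
The matrices $A_x,B_x$ are polynomial in $\theta$. Moreover $A_x$ is block triangular, and its diagonal blocks are the two companion matrices of Assumption \ref{as-joint} and constant nilpotent matrices. Any other realization with these properties may be used.

The on-line predictor runs this recursion and its derivative in $\theta$ at the current estimate:
\begin{equation}\label{predictor}
\begin{aligned}
x_{n+1}&=f_n(\theta_n), & J_{n+1}&=A_x(\theta_n)J_n+f_n'(\theta_n),\\
\varepsilon_n&=y_n-C_xx_n, & \psi_n&=(C_xJ_n)^T .
\end{aligned}
\end{equation}
Here $f_n'$ is the Jacobian of $f_n$ with $x_n,y_n,u_n$ held fixed. Thus $-\psi_n$ is the on-line gradient of the prediction error, denoted $\varepsilon_{\theta,n}$ in \cite[Section III]{hhg}.

Let $\bar\varepsilon_n(\theta)$ and $\bar\psi_n(\theta)$ be the signals obtained by setting $\theta_n\equiv\theta$ in both (\ref{generator}) and (\ref{predictor}). Define
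\begin{equation}\label{means}
W_\theta(\theta)=-\lim_{n\to\infty}\EE\big[\bar\psi_n(\theta)\bar\varepsilon_n(\theta)\big],\qquad
G(\theta)=\lim_{n\to\infty}\EE\big[\bar\psi_n(\theta)\bar\psi_n(\theta)^T\big].
\end{equation}
These limits exist and are continuous in $\theta$ (Appendix B). We keep the symbol $W_\theta$ of \cite{hhg}, but we do not assume that this field is a gradient.

\begin{lemma}\label{lem-positive}
Under Assumptions \ref{as-system}--\ref{as-input}, the matrix $R^*=G(\theta^*)$ is positive definite.
\end{lemma}

{\it Proof:} See Appendix A.

Let $D_R=\{R=R^T:\kappa_1I\le R\le\kappa_2I\}$ with $0<\kappa_1<\kappa_2$, and let $D_X=D_\theta\times D_R$. For $X=(\theta,R)$ with $R$ symmetric, put $|X|=|\theta|+|R|$. Starting from a fixed $X_0=(\theta_0,R_0)\in\inte D_X$, the estimator is
\begin{equation}\label{algorithm}
\boxed{\begin{aligned}
\theta_{n+1-}&=\theta_n+\tfrac1{n+1}R_n^{-1}\psi_{n+1}\varepsilon_{n+1},\\
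R_{n+1-}&=R_n+\tfrac1{n+1}\big(\psi_{n+1}\psi_{n+1}^T-R_n\big),\\
X_{n+1}&=X_{n+1-}\ \text{ if } X_{n+1-}\in D_X,\qquad X_{n+1}=X_0\ \text{ otherwise.}
\end{aligned}}
\end{equation}
The adaptive system consists of (\ref{generator})--(\ref{predictor}) and (\ref{algorithm}). We call $k$ a {\it reset time} if $X_{k-}\notin D_X$. We write $\tau_n$ for the largest reset time not exceeding $n$, with $\tau_n=0$ if there is none.

\section{Convergence and accuracy analysis}\label{sec-convergence}

The ordinary differential equation (ODE) associated with (\ref{algorithm}) is
\begin{equation}\label{ode}
\dot\theta=-R^{-1}W_\theta(\theta),\qquad \dot R=G(\theta)-R ,
\end{equation}
or briefly $\dot X=h(X)$. Its solutions need not be unique. Put $X^*=(\theta^*,R^*)$. By the second equation, $\theta(t)\to\theta^*$ implies $X(t)\to X^*$.

\begin{assumption}\label{as-ode}
(i) Every solution of (\ref{ode}) that stays in $D_X$ for all $t\ge0$ satisfies $\theta(t)\to\theta^*$. (ii) $X^*\in\inte D_X$, and no solution started at $X_0$ reaches the boundary of $D_X$.
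\end{assumption}

\begin{remark}\label{rem-compare}
Assumptions \ref{as-system}--\ref{as-input} and the Lipschitz property at $\theta^*$ follow from Assumptions 1--5 and 8 of \cite{hhg}, together with the standing conditions there that $D_\theta$ is compact and the input is persistently exciting. That paper asks for sub-Gaussian noise and a $C^3$ generator.

Assumption \ref{as-ode} is the qualitative part of \cite[Assumption 7]{hhg}. The wording of the latter suppresses the variable $R$ and involves an auxiliary set, which \cite[Remark 4.1]{hhg} dispenses with because $D_\theta$ is convex there. We accordingly take its convergence requirement to concern initial values throughout $D_X$, which gives (i). Alternatively, suppose that $W_\theta$ is the gradient of a function $W$, as is done in \cite[Appendix D]{hhg}. Then (i) follows from \cite[Assumption 6]{hhg}, which makes $\theta^*$ the only zero of $W_\theta$: in $D_X$ we have $\dot W\le-|W_\theta|^2/\kappa_2$, so $W_\theta(\theta(t))\to0$ by Barbalat's lemma.

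For (ii), \cite[Assumption 7(ii)]{hhg} keeps the $\theta$-component of the solution from $X_0$ in $\inte D_\theta$. The $R$-component satisfies $R(t)\ge e^{-t}R_0$ and tends to $R^*>0$. Hence it lies in $\inte D_R$, together with its limit, when $\kappa_1$ is small and $\kappa_2$ is large, as prescribed in \cite{hhg}.

Finally, \cite{hhg} first introduces the frozen signals with the generator set at $\theta^*$, whereas its discussion of Assumption 6 and its Remark 5.4 set the generator at $\theta$. We follow the latter in (\ref{means}). With the former, the convergence theorem would be false (Section \ref{sec-frozen}).
\end{remark}

{\it Definition 4.1:} We write $U_n=O_M(t_n)$ if $\sup_{n\ge1}\|U_n\|_p/t_n<\infty$ for every $p<\infty$.

The next two theorems contain Theorems 4.1 and 4.2 of \cite{hhg}, read as in Remark \ref{rem-compare}.

\begin{theorem}\label{thm-rate}
Under Assumptions \ref{as-system}--\ref{as-ode},
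\[
\theta_n-\theta^*=O_M(n^{-1/2}).
\]
Almost surely, there are finitely many resets and $(\theta_n,R_n)\to(\theta^*,R^*)$. If the generator is Lipschitz at $\theta^*$, then also $R_n-R^*=O_M(n^{-1/2})$.
\end{theorem}

{\it Proof:} See Appendix D.

\begin{theorem}\label{thm-clt}
Under Assumptions \ref{as-system}--\ref{as-ode},
\[
\sqrt n\,(\theta_n-\theta^*)\xrightarrow{\ \mathcal L\ }\NN(0,P^*),\qquad P^*=\sigma^2(R^*)^{-1}.
\]
\end{theorem}

{\it Proof:} See Appendix E.

The matrix $P^*$ is also the asymptotic covariance of the off-line prediction error estimate when the generator is held at $\theta^*$ \cite[Ch.~9]{ljung}. Adaptation therefore costs no asymptotic accuracy.

\section{Adaptive input design}\label{sec-design}

Following \cite{jansson,hhg}, fix stable real rational functions $\mathcal B_k$ and consider input spectra
\[
S_u(\omega,r)=\sum_{k=1}^{p_r}r_k\big(\mathcal B_k(e^{i\omega})+\mathcal B_k(e^{-i\omega})\big).
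\]
The design for the parameter value $\theta$ is the $r$-component $r(\theta)$ of the solution of the SDP
\begin{equation}\label{sdp}
\min_{r,\gamma}\ \gamma_1\quad\text{subject to}\quad M(r,\gamma,\theta)\ge0 .
\end{equation}
Here $\gamma$ is a vector of auxiliary variables, $M$ is affine in $(r,\gamma)$, and the constraint enforces $S_u\ge0$.

Let $d_u(q^{-1})$ be a stable common denominator of the $\mathcal B_k$. By the Fej\'er--Riesz theorem, $S_u(\omega,r(\theta))=|g_\theta(e^{-i\omega})/d_u(e^{-i\omega})|^2$ for a polynomial $g_\theta$ of bounded degree. This polynomial is unique under the minimum phase normalization: either $g_\theta\equiv0$, or $g_\theta(0)>0$ and $g_\theta$ has no zeros in the open unit disc.

\begin{algthm}\label{alg-design}
At each time $n\ge0$:
\begin{itemize}
\item[1)] Solve (\ref{sdp}) at $\theta=\theta_n$ and compute $g_{\theta_n}$.
\item[2)] Generate $u_n$ by (\ref{generator}), using the controllable realization of $g_{\theta_n}(q^{-1})/d_u(q^{-1})$ of a fixed order.
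\item[3)] Measure $y_{n+1}$ and update the estimate by (\ref{predictor}) and (\ref{algorithm}).
\end{itemize}
\end{algthm}

\begin{theorem}\label{thm-design}
Suppose that
\begin{itemize}
\item[(i)] the coefficients of $M$ are continuous in $\theta$ on $D_\theta$;
\item[(ii)] for each $\theta\in D_\theta$, problem (\ref{sdp}) is strictly feasible and has a unique solution;
\item[(iii)] Assumptions \ref{as-system}--\ref{as-joint}, \ref{as-input}(ii) and \ref{as-ode} hold.
\end{itemize}
Then Algorithm \ref{alg-design} satisfies $\theta_n-\theta^*=O_M(n^{-1/2})$, $(\theta_n,R_n)\to(\theta^*,R^*)$ almost surely, and $\sqrt n(\theta_n-\theta^*)\to\NN(0,P^*)$ in law. Here $P^*$ is the covariance belonging to the optimal spectrum $S_u(\cdot,r(\theta^*))$.

Let $\zeta_n,\zeta_n'$ be outputs of stable causal LTI filters driven by $(u_n,e_n)$. For each lag $\ell$, the average $n^{-1}\sum_{k=1}^n\zeta_k\zeta'_{k-\ell}$ converges almost surely to the corresponding correlation under the optimal input.

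If, in addition, $\theta\mapsto g_\theta$ is Lipschitz at $\theta^*$, then $R_n-R^*=O_M(n^{-1/2})$.
\end{theorem}

{\it Proof:} See Appendix F.

\begin{remark}
In \cite[Theorem 5.1]{hhg} the last rate is asserted without the additional condition, on the ground that $\theta\mapsto g_\theta$ is smooth. The sensitivity theorem \cite{freund} used there concerns strictly complementary solutions, which (i) and (ii) do not guarantee. Section \ref{sec-holder} shows that the rate can indeed fail.
\end{remark}

\section{Illustration: a scalar gain}\label{sec-examples}

Take $y_n=\theta^*u_{n-1}+e_n$ with standard Gaussian $e_n$ and $s_n$. Let $\theta^*=1$, $D_\theta=[0,2]$, $\theta_0=1/2$, $D_R=[1/8,3]$ and $R_0=1$. In this case $\psi_n=u_{n-1}$.

\subsection{Where the generator must be frozen}\label{sec-frozen}

Let $u_n=(\theta_n-\theta_0)s_n$. With the generator held at $\theta^*$, the input is white with variance $1/4$, and the corresponding ODE is that of ordinary least squares, which converges. In the adaptive system, however, $u_n=0$ and $\theta_n=\theta_0$ for all $n$. So the hypotheses must refer to the field (\ref{means}).

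\subsection{A design for which $R_n$ converges slowly}\label{sec-holder}

Use a white input of variance $r$, and let the constraint in (\ref{sdp}) consist of the two blocks
\[
\begin{bmatrix}r-1&\gamma_2\\ \gamma_2&1\end{bmatrix}\ge0,\qquad
\begin{bmatrix}\gamma_1+4\tth\gamma_2&r-1\\ r-1&1\end{bmatrix}\ge0 .
\]
They are strictly feasible and give $\gamma_1\ge(r-1)^2-4\tth\gamma_2\ge\gamma_2^4-4\tth\gamma_2$. The solution is therefore unique, with $\gamma_2^3=\tth$ and $r(\theta)=1+|\tth|^{2/3}$. Each coefficient $M_k(\theta)$ has the integral form required in \cite{hhg}: it is the mean of $(M_k\Gamma)\Gamma^*$ over the unit circle, where $\Gamma=(1,z^{-1},z^{-2},z^{-3})^T$.

Here $W_\theta(\theta)=r(\theta)\tth$ and $G(\theta)=r(\theta)\in[1,2]$, so Assumption \ref{as-ode} holds. The exponential sensitivity bound in \cite[Assumption 7]{hhg} holds as well. To see this, put $Q=e^tR$ and $\alpha=|\tth(0)|^{2/3}$. Then $Q\tth$ is constant along (\ref{ode}), and $\dot Q=e^t\big(1+\alpha(Q(0)/Q)^{2/3}\big)$. Hence $Q\ge e^t/8$ and $0\le\partial Q/\partial\alpha\le e^t$, which gives $\partial\theta(t)/\partial\theta(0)=O(e^{-t})$.

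We have $R^*=1$ and $\EE u_k^2=1+\EE|\tth_k|^{2/3}$. By Theorems \ref{thm-rate} and \ref{thm-clt}, $k^{1/3}\EE|\tth_k|^{2/3}$ tends to a constant $c_1>0$. Equation (\ref{Rsum}) below then gives
\[
\EE R_n-R^*=\frac1n\sum_{k<n}\EE|\tth_k|^{2/3}+O(n^{-1/2})\sim\tfrac32c_1n^{-1/3}.
\]
Thus $R_n-R^*$ is not $O_M(n^{-1/2})$, although $\theta_n$ attains the covariance $P^*$.

\section{Conclusion}\label{sec-conclusion}

Under Assumptions \ref{as-system}--\ref{as-ode}, the sample-path inequality (\ref{key}) yields the consistency and the moment bounds of \cite{hhg}, and the expansion used to prove it yields asymptotic normality. That expansion is valid for any input, which is why continuity of the design suffices for the parameter estimate. Further regularity is needed only for the rate of $R_n$.

\section*{Appendix A. Proof of Lemma \ref{lem-positive}}

Put $\mathcal G=B/(AF)$ and $\mathcal H=C/(AD)$, so that the prediction error is $\mathcal H^{-1}(y-\mathcal Gu)$. Suppose that $\nu^TR^*\nu=0$, and let a dot denote the derivative at $\theta^*$ in the direction $\nu$. Then $\nu^T\bar\psi(\theta^*)=\mathcal H^{-1}(\dot{\mathcal G}u+\dot{\mathcal H}e)$. With the generator frozen at $\theta^*$, the signals $u$ and $e$ are independent and have almost everywhere positive spectra. Hence $\dot{\mathcal G}=\dot{\mathcal H}=0$, that is,
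\[
\dot b=b\Big(\frac{\dot a}{a}+\frac{\dot f}{f}\Big),\qquad \frac{\dot c}{c}=\frac{\dot a}{a}+\frac{\dot d}{d}.
\]
Since $a,c,d,f$ are monic, each of the four quotients vanishes at infinity. Each is therefore either zero or has a pole.

A pole of $\dot a/a$ is a zero of $a$. By the first identity it is a zero of $b$ or $f$, and by the second it is a zero of $c$ or $d$. Assumption \ref{as-coprime} excludes all four combinations, so $\dot a=0$. Now a pole of $\dot f/f$ would be a common zero of $b$ and $f$, and a pole of $\dot c/c=\dot d/d$ would be a common zero of $c$ and $d$. Thus $\dot f=\dot c=\dot d=0$, and then $\dot b=0$. This means that $\nu=0$. \done

\section*{Appendix B. State-space form of the adaptive system}

Let $\eta_n=(e_n,s_{n-1})^T$. Let $\Phi_n$ stack $e_n,z_n,\xi_n,x_n$ and the columns of $J_n$. Equations (\ref{generator})--(\ref{predictor}) become
\begin{equation}\label{state}
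\Phi_{n+1}=A_\Phi(\theta_n)\Phi_n+B_\Phi(\theta_n)\eta_{n+1},\qquad|\Phi_0|=|\eta_0| ,
\end{equation}
with continuous $A_\Phi$ and $B_\Phi$. Both $\Phi_n$ and $X_n$ are functions of $\eta_0,\dots,\eta_n$.

The matrix $A_\Phi$ is block triangular, with diagonal blocks $0,A_z,A_\xi,A_x,\dots,A_x$. The eigenvalues of a product of such matrices are those of the products of the diagonal blocks. Hence the matrices $A_\Phi(\theta)$ are jointly stable. By Fact C.1 below, there is $\lambda\in(0,1)$ such that
\begin{equation}\label{stable}
|A_\Phi(\vartheta_k)\cdots A_\Phi(\vartheta_1)|\lesssim\lambda^k\qquad\text{for all }\vartheta_1,\dots,\vartheta_k\in D_\theta .
\end{equation}

With the parameter frozen at $\theta$, the covariance of $\Phi_n$ evolves by the map
\[
T_\theta(S)=A_\Phi(\theta)SA_\Phi(\theta)^T+B_\Phi(\theta)\operatorname{diag}(\sigma^2,1)B_\Phi(\theta)^T .
\]
By (\ref{stable}) it converges to the unique fixed point $\Sigma(\theta)$ of $T_\theta$, which is continuous in $\theta$.

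Since $\psi_n$ and $\varepsilon_n$ are fixed linear functions of $\Phi_n$, the limits (\ref{means}) are linear functions of $\Sigma(\theta)$. For the same reason,
\begin{equation}\label{update}
X_{n+1-}=X_n+\tfrac1{n+1}H(X_n,\Phi_{n+1}\Phi_{n+1}^T),\qquad h(X)=H(X,\Sigma(\theta)),
\end{equation}
where $H(X,S)$ is affine in $S$. On $D_X$, both the norm of $H(\cdot,S)$ and its Lipschitz constant are $O(1+|S|)$.

Finally, put
\[
\Delta(\theta,\vartheta)=|A_\Phi(\theta)-A_\Phi(\vartheta)|+|B_\Phi(\theta)-B_\Phi(\vartheta)|,\qquad
\mu(t)=\sup_{|\theta-\vartheta|\le t}\Delta(\theta,\vartheta).
\]
By uniform continuity, $\mu(t)\to0$ as $t\to0$. If the generator is Lipschitz at $\theta^*$, then $\Delta(\theta,\theta^*)\lesssim|\tth|$.

\section*{Appendix C. Results used from the literature}

{\it Fact C.1} (Berger and Wang \cite{bw}): For a bounded, jointly stable set of matrices there are $c<\infty$ and $\lambda\in(0,1)$ such that every product of $k$ members has norm at most $c\lambda^k$.

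As in \cite{hhg}, this fact serves only to translate the stability assumptions into (\ref{stable}). For the next two facts, see \cite[Chs.~2 and 3]{hh}. In both, $\{U_j\}$ is a vector martingale difference sequence with respect to a filtration $\{\mathcal F_j\}$, and $U_j=O_M(1)$.

{\it Fact C.2} (Burkholder and Doob): For $p\ge2$ there is $c_p$, depending only on $p$ and the dimension, such that $\big\|\max_{k\le n}|\sum_{j=1}^kU_j|\big\|_p\le c_p\sqrt n\,\sup_j\|U_j\|_p$.

{\it Fact C.3} (central limit theorem): If $n^{-1}\sum_{j=1}^n\EE[U_jU_j^T\,|\,\mathcal F_{j-1}]$ converges in probability to a constant matrix $S$, then $n^{-1/2}\sum_{j=1}^nU_j\to\NN(0,S)$ in law.

\section*{Appendix D. Proof of Theorem \ref{thm-rate}}

\subsection*{1) The size of the noise}

With $\eta_j=0$ for $j<0$, define the envelope
\[
\beta_j=\sum_{i\in\mathbb Z}\lambda^{|i|}\big(1+|\eta_{j+i}|^2\big)=O_M(1).
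\]
We discard the null set on which it is infinite. The definition, (\ref{state}), (\ref{stable}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{envelope}
\beta_j\le\lambda^{-|j-i|}\beta_i,\qquad 1+|\Phi_j|^2+y_j^2+u_j^2\lesssim\beta_j .
\end{equation}
Put $N_{j+1}=\Phi_{j+1}\Phi_{j+1}^T-T_{\theta_j}(\Phi_j\Phi_j^T)$ and, for $n\ge1$,
\[
Z_n=1+\sum_{j=1}^n\frac{\beta_j^2}{j}
+\max_{k\le n}\bigg(\Big|\sum_{j=1}^kN_j\Big|+\Big|\sum_{j=1}^k\psi_je_j\Big|+\Big|\sum_{j=1}^k(\beta_j-\EE\beta_j)\Big|\bigg).
\]

The $N_j$ are martingale differences for the filtration generated by $\{\eta_j\}$. The $\psi_je_j$ are martingale differences for $\mathcal F_j=\sigma(e_t,s_t:t\le j)$, because $\psi_j$ is $\mathcal F_{j-1}$-measurable. The third sum is a combination, with weights $\lambda^{|i|}$, of sums of independent centered variables. Fact C.2 and Minkowski's inequality therefore give
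\begin{equation}\label{Zsize}
Z_n=O_M(\sqrt n).
\end{equation}
The definition of $Z_n$ also gives
\begin{equation}\label{energy}
\sum_{j=l}^k\beta_j\lesssim k-l+Z_n\qquad(0\le l\le k\le n).
\end{equation}
The proof of (\ref{key}) in parts 2) and 3) is deterministic.

\subsection*{2) Three lemmas on sample paths}

\begin{applemma}\label{lem-average}
For $\vartheta\in D_\theta$ and $0\le l<k\le n$,
\[
\Big|\sum_{j=l+1}^k\big(\Phi_j\Phi_j^T-\Sigma(\vartheta)\big)\Big|\lesssim Z_n+\sum_{j=l}^{k-1}\beta_j\Delta(\theta_j,\vartheta).
\]
\end{applemma}

{\it Proof:} Write $\bar A=A_\Phi(\vartheta)$ and $E_j=\Phi_j\Phi_j^T-\Sigma(\vartheta)$. Since $\Sigma(\vartheta)$ is the fixed point of $T_\vartheta$,
\[
E_{j+1}=\bar AE_j\bar A^T+N_{j+1}+O\big(\beta_j\Delta(\theta_j,\vartheta)\big).
\]
Sum over $l\le j<k$, and note that $E_l$ and $E_k$ are $O(Z_n)$ by (\ref{envelope}) and (\ref{energy}). For $S=\sum_{j=l+1}^kE_j$, this shows that $V=S-\bar AS\bar A^T$ obeys the asserted bound. By (\ref{stable}), so does $S=\sum_{i\ge0}\bar A^iV(\bar A^T)^i$. \done

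Call an integer interval $[l,k]$ with $1\le l<k$ a {\it run} if no reset time lies strictly between $l$ and $k$.

\begin{applemma}\label{lem-visit}
For every $\delta>0$ there is a deterministic positive integer $L$ with the following property. If $l\ge LZ_n$ and $Ll\le n$, then $|X_m-X^*|<\delta$ for some $m\in[l,Ll]$.
\end{applemma}

{\it Proof:} Consider first any run $[l,k]\subset[1,n]$, and put $\epsilon=(k-l+Z_n)/l$. By (\ref{update}), (\ref{envelope}) and (\ref{energy}),
\begin{equation}\label{slow}
|X_{j-}-X_l|\lesssim\epsilon\qquad(l<j\le k).
\end{equation}
In the updates (\ref{update}) with indices $l\le j<k$, replace $1/(j+1)$ by $1/l$ and the argument $X_j$ by $X_l$. This changes their sum by $O(\epsilon^2)$. Since $H$ is affine in $S$, Lemma \ref{lem-average} with $\vartheta=\theta_l$ yields
\begin{equation}\label{euler}
X_{k-}-X_l=\frac{k-l}{l}\,h(X_l)+O\Big(\frac{Z_n}{l}+\epsilon^2+\epsilon\,\mu(O(\epsilon))\Big).
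\end{equation}

Suppose that the lemma fails. For every $L$ there is then a sample path, an $n$, and an interval $[l,Ll]\subset[1,n]$ with $Z_n/l\le1/L$ on which $|X_j-X^*|\ge\delta$. This interval either contains two consecutive reset times, or contains a run whose endpoints have ratio at least $\sqrt L$. Passing to a subsequence, we obtain runs $[l_i,k_i]$ inside these intervals such that
\[
Z_{n_i}/l_i\to0,\qquad\log(k_i/l_i)\to T\in[0,\infty],
\]
and such that all $l_i$ and $k_i$ are reset times if $T<\infty$.

For $t\ge0$, let $Y_i(t)=X_{\lfloor l_ie^t\rfloor}$ while the index is less than $k_i$, and $Y_i(t)=X_{k_i-}$ afterwards. Applied to sub-runs, (\ref{slow}) gives $|Y_i(t+s)-Y_i(t)|\lesssim s+Z_{n_i}/l_i$ for $0\le s\le1$. By the Arzel\`a--Ascoli argument, a subsequence converges locally uniformly to a Lipschitz function $Y$ with values in $D_X$. For $t<T$, (\ref{euler}) gives in the limit
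\[
Y(t+s)-Y(t)=(e^s-1)h(Y(t))+o(s)\qquad(s\downarrow0).
\]
So $Y$ solves (\ref{ode}) on $[0,T)$.

If $T=\infty$, then $Y$ stays in $D_X$ at distance at least $\delta$ from $X^*$, contrary to Assumption \ref{as-ode}(i). If $T<\infty$, then $Y(0)=X_0$, and $Y(T)=\lim X_{k_i-}$ is a limit of points outside $D_X$. It thus lies on the boundary, contrary to Assumption \ref{as-ode}(ii). \done

\begin{applemma}\label{lem-expand}
On every run $[m,k]$,
\[
\Big|kR_{k-}\tth_{k-}-mR_m\tth_m-\sum_{j=m+1}^k\psi_je_j\Big|
\lesssim\beta_m+\sum_{j=m}^{k-1}\beta_j\Big(|\tth_j|^2+\frac{\beta_j}{j}\Big).
\]
\end{applemma}

{\it Proof:} Let $x_j^\circ$ be the state of the predictor with fixed parameter $\theta^*$, driven by the actual data $(y_j,u_j)$. All filters start at rest, so $y_j-C_xx^\circ_j=e_j$, whatever the input. Put $A_*=A_x(\theta^*)$. Then $|A_*^i|\lesssim\lambda^i$ by (\ref{stable}), and $|x_j^\circ|\lesssim\beta_j^{1/2}$ by (\ref{envelope}). The Taylor remainder $\chi_{j+1}=x^\circ_{j+1}-x_{j+1}+J_{j+1}\tth_j$ satisfies
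\[
C_x\chi_{j+1}=\varepsilon_{j+1}-e_{j+1}+\psi_{j+1}^T\tth_j .
\]
Since $(j+1)R_{j+1-}=jR_j+\psi_{j+1}\psi_{j+1}^T$, the update (\ref{algorithm}) gives
\begin{equation}\label{telescope}
\begin{aligned}
(j+1)R_{j+1-}\tth_{j+1-}-jR_j\tth_j={}&\psi_{j+1}e_{j+1}+\psi_{j+1}C_x\chi_{j+1}\\
&+(R_{j+1-}-R_j)R_j^{-1}\psi_{j+1}\varepsilon_{j+1}.
\end{aligned}
\end{equation}
The left side telescopes over $m\le j<k$, and the last term is $O(\beta_j^2/j)$. It remains to bound the sum of the terms containing $\chi$.

We have $x_{j+1}^\circ=A_*(x_j^\circ-x_j)+f_j(\theta^*)$. Together with (\ref{predictor}), this gives
\begin{align*}
\chi_{j+1}-A_*\chi_j={}&\big[f_j(\theta^*)-f_j(\theta_j)+f_j'(\theta_j)\tth_j\big]\\
&+\big(A_x(\theta_j)-A_*\big)J_j\tth_j+A_*J_j(\theta_j-\theta_{j-1}).
\end{align*}
For $m<j<k$ there is no reset at time $j$, so $|\theta_j-\theta_{j-1}|\lesssim\beta_j/j$. As $A_x$ and $B_x$ are polynomial, the right side is then $O(\beta_j^{1/2}\alpha_j)$, where $\alpha_j=|\tth_j|^2+\beta_j/j$. Also $|\chi_{m+1}|\lesssim\beta_m^{1/2}$. Setting $\alpha_m=1$ and using (\ref{envelope}), we obtain, for $m\le j<k$,
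\[
|\psi_{j+1}||\chi_{j+1}|\lesssim\beta_j^{1/2}\sum_{i=m}^j\lambda^{j-i}\beta_i^{1/2}\alpha_i
\le\sum_{i=m}^j\lambda^{(j-i)/2}\beta_i\alpha_i .
\]
The sum over $j$ is $O\big(\sum_{i=m}^{k-1}\beta_i\alpha_i\big)$, as required. \done

\subsection*{3) Proof of inequality (\ref{key})}

Fix $n$ and a sample path. The deterministic constants $c\ge1$ and $\delta\in(0,1)$ will be chosen below. Take $L$ from Lemma \ref{lem-visit}, and put $l=\lceil(L+1/\delta)Z_n\rceil$. If $n<Ll$, then (\ref{key}) holds because $\tau_n\le n$ and $D_\theta$ is bounded. Otherwise the lemma provides $m\le Ll\le n$ with
\[
|X_m-X^*|<\delta,\qquad Z_n\le\delta m .
\]
We show by induction on $k=m,\dots,n$ that
\begin{equation}\label{induction}
\tau_k\le m\qquad\text{and}\qquad k|\tth_k|\le c\delta m .
\end{equation}
The case $k=n$ gives (\ref{key}), since $m\le Ll\lesssim Z_n$.

The claim is clear for $k=m$. Let $k>m$, and suppose that it holds for $m,\dots,k-1$. Then $[m,k]$ is a run, and $|\tth_j|\le c\delta m/j\le c\delta$ for $m\le j<k$. We have
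\[
k(R_{k-}-R^*)=m(R_m-R^*)+\sum_{j=m+1}^k(\psi_j\psi_j^T-R^*).
\]
Lemma \ref{lem-average} with $\vartheta=\theta^*$ and (\ref{energy}) therefore give
\begin{equation}\label{trapR}
|R_{k-}-R^*|\le c_0\big(\delta+\mu(c\delta)\big).
\end{equation}
Next, (\ref{energy}) applied to the dyadic blocks $[2^im,2^{i+1}m)\cap[1,n]$ gives $\sum_{j=m}^n\beta_j/j^2\lesssim1/m$. The quantities $\beta_m$, $\sum\beta_j^2/j$ and $\sum\psi_je_j$ in Lemma \ref{lem-expand} are all $O(Z_n)$. Hence
\begin{equation}\label{trapTheta}
k|R_{k-}\tth_{k-}|=O\Big(\delta m+Z_n+\frac{(c\delta m)^2}{m}\Big)\le c_0(1+c^2\delta)\,\delta m .
\end{equation}
The constant $c_0$ in (\ref{trapR}) and (\ref{trapTheta}) does not depend on $c$ or $\delta$.

Choose $c=\max(1,2c_0/\kappa_1)$. Since $X^*\in\inte D_X$, we can then choose $\delta\le c^{-2}$ so small that (\ref{trapR}) forces $R_{k-}\in D_R$, and that $|\tth|\le c\delta$ forces $\theta\in D_\theta$. Now $R_{k-}\ge\kappa_1I$, so (\ref{trapTheta}) gives $k|\tth_{k-}|\le c\delta m$. In particular $\theta_{k-}\in D_\theta$. Thus $k$ is not a reset time, and (\ref{induction}) holds at $k$. This proves (\ref{key}).

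\subsection*{4) Completion of the proof}

By (\ref{key}) and (\ref{Zsize}), $\tth_n=O_M(n^{-1/2})$. Moreover $\sum_n\EE(Z_n/n)^4<\infty$, so $Z_n/n\to0$ almost surely. Hence $\theta_n\to\theta^*$ and $\tau_n/n\to0$. Since $\tau_n=n$ at every reset time, there are finitely many resets.

From (\ref{algorithm}), (\ref{key}) and (\ref{energy}),
\begin{equation}\label{Rsum}
nR_n=\tau_nR_0+\sum_{j=\tau_n+1}^n\psi_j\psi_j^T=\sum_{j=1}^n\psi_j\psi_j^T+O(Z_n).
\end{equation}
Lemma \ref{lem-average} with $l=0$ and $\vartheta=\theta^*$ now gives
\begin{equation}\label{covariance}
|R_n-R^*|+\Big|\frac1n\sum_{j=1}^n\Phi_j\Phi_j^T-\Sigma(\theta^*)\Big|
\lesssim\frac{Z_n}{n}+\frac1n\sum_{j=0}^{n-1}\beta_j\Delta(\theta_j,\theta^*).
\end{equation}
The right side tends to zero almost surely, because $\Delta(\theta_j,\theta^*)\to0$ and the averages of $\beta_j$ are bounded by (\ref{energy}). If the generator is Lipschitz at $\theta^*$, then $\beta_j\Delta(\theta_j,\theta^*)=O_M(j^{-1/2})$. The right side of (\ref{covariance}) is then $O_M(n^{-1/2})$ by Minkowski's inequality. \done

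\section*{Appendix E. Proof of Theorem \ref{thm-clt}}

The random time $m=\max(1,\sup_n\tau_n)$ is almost surely finite. For $n>m$, the interval $[m,n]$ is a run and $X_{n-}=X_n$. Lemma \ref{lem-expand} gives
\[
\Big|nR_n\tth_n-\sum_{j=1}^n\psi_je_j\Big|\lesssim U+\sum_{j=1}^n\beta_j\Big(|\tth_j|^2+\frac{\beta_j}j\Big),
\]
where $U$ is a finite random variable that does not depend on $n$. By Theorem \ref{thm-rate}, the last sum has expectation $O(\log n)$. Hence
\[
\sqrt n\,R_n\tth_n-\frac1{\sqrt n}\sum_{j=1}^n\psi_je_j\to0\quad\text{in probability.}
\]
The conditional covariance of $\psi_je_j$ given $\mathcal F_{j-1}$ is $\sigma^2\psi_j\psi_j^T$. By (\ref{covariance}), the averages of these matrices tend to $\sigma^2R^*$. Fact C.3 shows that $n^{-1/2}\sum_{j\le n}\psi_je_j\to\NN(0,\sigma^2R^*)$ in law. Since $R_n\to R^*>0$, the theorem follows from Slutsky's lemma. \done

\section*{Appendix F. Proof of Theorem \ref{thm-design}}

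In the controllable realization, $A_z$ and $B_z$ are constant, $A_z$ is stable, and $C_z,D_z$ are linear in the coefficients of $g_\theta$. Assumption \ref{as-input}(i) therefore reduces to continuity of $\theta\mapsto g_\theta$, which follows by two standard arguments.

Let $\pi(\theta)=(r(\theta),\gamma(\theta))$ be the solution of (\ref{sdp}), and let $\vartheta_i\to\theta$. By convexity, there are strictly feasible points for $\theta$ arbitrarily close to $\pi(\theta)$, and each of them is feasible for all nearby parameters. So there are points $\pi_i\to\pi(\theta)$ with $\pi_i$ feasible for $\vartheta_i$. Suppose that $|\pi(\vartheta_i)-\pi(\theta)|\ge\epsilon>0$ along a subsequence. For large $i$, the segment from $\pi_i$ to $\pi(\vartheta_i)$ then contains a point at distance $\epsilon$ from $\pi(\theta)$. This point is feasible for $\vartheta_i$ and costs no more than $\pi_i$. A cluster point of these points is a second solution at $\theta$, contrary to (ii). Hence $r(\vartheta_i)\to r(\theta)$.

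By Parseval's identity, the coefficients of $g_{\vartheta_i}$ are bounded. Every cluster point of these polynomials has modulus $|g_\theta|$ on the unit circle. By Hurwitz's theorem it also satisfies the minimum phase normalization, so it equals $g_\theta$. Thus $g_{\vartheta_i}\to g_\theta$.

Theorems \ref{thm-rate} and \ref{thm-clt} now give all the assertions on $\theta_n$ and $R_n$. For the correlations, append finitely many delayed values of $u$ and $e$ to $\Phi_n$. This adds only nilpotent diagonal blocks to $A_\Phi$, so (\ref{covariance}) proves the claim for filters with finite impulse response. A general stable filter has an absolutely summable impulse response. Truncating it changes the root mean square of the output over $[0,n]$ by at most the $\ell^1$ norm of the discarded tail times the root mean square of $(u,e)$. The latter is almost surely bounded in $n$, by (\ref{envelope}) and (\ref{energy}). Letting the truncation length tend to infinity completes the proof. \done

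\end{document}
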